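\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\qe}{q_{\mathrm e}}
\newcommand{\qd}{q_{\mathrm d}}
\newcommand{\se}{s^{\mathrm e}}
\newcommand{\sd}{s^{\mathrm d}}
\newcommand{\te}{\theta_{\mathrm e}}
\newcommand{\td}{\theta_{\mathrm d}}
\newcommand{\er}{\epsilon_{\mathrm r}}
\newcommand{\es}{\epsilon_{\mathrm s}}
\newcommand{\Cs}{C_{\mathrm s}}
\newcommand{\Pb}{P_{\mathrm b}}
\newcommand{\rlz}{\rho_{\mathrm{LZ}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\ty}{\tilde y}
\newcommand{\tU}{\tilde U}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
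\newcommand{\hS}{\hat S}
\newcommand{\hU}{\hat U}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Lempel--Ziv Converse for Finite--State Wiretap Coding of Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individual sequence of length $n$ is sent over a discrete memoryless wiretap channel by a finite--state encoder and a finite--state decoder, under constraints on the symbol error rate and on the leakage rate. For degraded channels, Merhav (2021) bounded the bandwidth expansion factor from below in terms of the Lempel--Ziv (LZ) complexity of the sequence, with a redundancy term of order at least $1/\sqrt{\log n}$. We prove a converse that needs no degradedness and assumes reliability only on the given sequence. For machines of fixed size and a fixed positive error level, its redundancy is $O(1/\log n)$, and this order cannot be improved in general. When the encoder and the decoder have $n^{\te}$ and $n^{\td}$ states, with $\te+\td<1$, the converse is asymptotically the best possible bound in terms of LZ complexity: for every channel, it gives the least bandwidth expansion factor at which some sequence of a prescribed complexity can be sent. The answer depends on the encoder's memory, which is absent from the earlier bound. Finally, when the capacity and the allowed leakage rate are positive, we find the least error rate that finite--state systems can approach on each infinite sequence.
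\end{abstract}

\section{Introduction}

Wyner \cite{Wyner75} showed that channel noise can take the place of a secret key, and he found the secrecy capacity, $\Cs$, for a wiretapper who observes a degraded version of the legitimate output. Csisz\'ar and K\"orner \cite{CK78} removed the assumption of degradedness. Bellare, Tessaro and Vardy \cite{BTV12} related semantic security to the mutual information between the message and the wiretapper's observation, maximized over all message distributions. Wilde and Hsieh \cite{WH12} characterized, for quantum channels, the trade--off among public bits, private bits and key bits.

A separate line of work, initiated by Ziv and Lempel \cite{Ziv78}, \cite{ZL78}, treats the source as a deterministic sequence and restricts the coding devices to be finite--state machines. Transmission of such a sequence over a noisy channel was studied by Ziv \cite{Ziv80}, and later by Merhav \cite{M14}, \cite{M21a}. Merhav and Ziv \cite{MZ06} let the number of states grow with the length of the sequence, in a source coding problem. Encryption of individual sequences with a secret key is the subject of \cite{M13}, \cite{M24} and \cite{M25}. Recent converse tools for finite--state machines, without secrecy, include versions of Kraft's inequality \cite{M26a} and of Fano's inequality \cite{M26b}.

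The two lines meet in Merhav's paper \cite{M21}. There, an encoder with $\qe$ states maps every $k$ source symbols into $m=\lambda k$ channel inputs, the decoder has $\qd$ states, and the channel is degraded. Theorem 1 of \cite{M21} states that an error level $\er$ and a leakage level $\es$ can be met only if
\begin{equation}
\label{old}
\lambda\Cs\ge\rlz(u^n)-\Delta(\er)-\es-\zeta_n(\qd,k),
\end{equation}
where $\rlz(u^n)$ is the Lempel--Ziv (LZ) complexity of the source sequence, $\Delta$ is Fano's function, and $\zeta_n$ is of order at least $\sqrt{(1+\log\qd)/\log n}$. To our knowledge, this is the best converse available for the problem.

Reliability can be given two meanings here. The formal hypothesis of \cite{M21} is a small error rate for {\em every} input. We show that this forces a stronger bound than (\ref{old}), in which the logarithm of the alphabet size replaces $\rlz(u^n)-\zeta_n$. The complexity of $u^n$ becomes relevant when a small error rate is required only on $u^n$ itself. Under that weaker hypothesis (\ref{old}) can fail, because $\qe$ does not appear in it.

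Our main result, Theorem \ref{thm1}, covers both hypotheses and every discrete memoryless channel. For fixed $k,\qe,\qd$ and $\er>0$, its redundancy is $O(1/\log n)$, which is the best possible order. It also remains informative for polynomially many states. Theorem \ref{thm2} shows that with $\qe=n^{\te}$, $\qd=n^{\td}$ and $\te+\td<1$, the bound is asymptotically attained by suitable sequences of any prescribed complexity. Roughly speaking, the decoder's memory can make a fraction $\td$ of the complexity unnecessary to send, and the encoder's memory can make a further fraction $\te$ unnecessary to hide. Theorem \ref{thm3} is a separation theorem for each given infinite sequence.

The proof in \cite{M21} passes through the empirical entropy of long blocks, and the choice of the block length is the origin of the square root. We instead turn the communication system into two hidden Markov sources, each of which assigns a large probability to $u^n$. We then bound this probability by a version of Ziv's inequality \cite{PWZ92}. Redundancy bounds of order $1/\log n$ for LZ compression go back to Savari \cite{Savari97} and to Kieffer and Yang \cite{KY99}, and our Lemma \ref{lem:ziv} is a simple bound of that kind. The single--letter region that we use is the classical form of the region in \cite{WH12}, and its analysis relies on the methods of \cite{CK78}.

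Section \ref{setting} describes the model. Section \ref{results} presents the converse and its tightness, and Section \ref{given} treats a given infinite sequence. The proofs are collected in Section \ref{proofs}.

\section{Notation, Definitions, and Problem Setting}
\label{setting}

\subsection{Notation}

We largely keep the notation of \cite{M21}. Capital letters stand for random variables and lower case letters for their values. We write $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$. A hat marks a random variable that is drawn from an empirical distribution. All alphabets are finite and logarithms are binary. The Hamming distance is $\dH$, the Kullback--Leibler divergence is $D(\cdot\|\cdot)$, the binary entropy function is $h_2$, and $[x]_+=\max\{x,0\}$. The source alphabet $\calU$ has $\alpha\ge2$ letters, and
\[
\Delta(\epsilon)=h_2(\epsilon)+\epsilon\log(\alpha-1).
\]

\subsection{Definitions and Problem Setting}

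The channel is memoryless, with an arbitrary transition law $Q(y,z|x)$. The legitimate decoder sees $Y$ and the wiretapper sees $Z$.

A {\em system} has chunk lengths $k,m\ge1$, an encoder with $\qe$ states and a decoder with $\qd$ states. Both machines start from fixed states. At step $i=0,1,\ldots$, the encoder reads $\tu_i=u_{ik+1}^{ik+k}$ and sends a vector $\tX_i$ of $m$ channel inputs. The decoder reads the $m$ corresponding outputs, $\ty_i$, and produces $\tv_i=v_{ik+1}^{ik+k}\in\calU^k$:
\begin{align}
\tX_i&\sim P(\cdot|\tu_i,\se_i), & \se_{i+1}&=h(\tu_i,\se_i),\\
\tv_i&=f(\ty_i,\sd_i), & \sd_{i+1}&=g(\ty_i,\sd_i).
\end{align}
The functions $f,g,h$ are deterministic, and the encoder uses fresh randomness at every step. The bandwidth expansion factor is $\lambda=m/k$. Apart from the more general channel, this is the model of \cite{M21}. The length $n$ is always a multiple of $k$, and the system may be designed with knowledge of $u^n$.

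Throughout, $0<\er<1-1/\alpha$ and $\es\ge0$. We consider the following requirements.
\begin{enumerate}
\item {\em Reliability on $u^n$:}
\begin{equation}
\label{rel}
\Pb(u^n)=\frac1n\sum_{i=1}^n\Pr\{V_i\ne u_i\}\le\er .
\end{equation}
We call the system {\em uniformly reliable} if $\Pb(u^k)\le\er$ for all $u^k\in\calU^k$ and all pairs of initial states. This is the formal requirement of \cite{M21}, and it implies (\ref{rel}) for every $u^n$.
\item {\em Security:}
\begin{equation}
\label{sec}
\calL=\limsup_{t\to\infty}\frac1{tk}\max_\mu I_\mu(U^{tk};Z^{tm})\le\es ,
\end{equation}
where $\mu$ ranges over all distributions of the encoder's input. The security requirement of \cite{M21} implies (\ref{sec}).
\end{enumerate}

\section{Results}
\label{results}

Two further definitions are needed. The incremental parsing of \cite{ZL78} cuts $u^n$ into phrases, each of which is the shortest string that is not yet a phrase; the last one may be incomplete. If $c(u^n)$ is the number of phrases, then
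\[
\rlz(u^n)=\frac{c(u^n)\log c(u^n)}{n}.
\]
Recall that $c(u^n)\le(1+o(1))\,n\log\alpha/\log n$, uniformly in $u^n$ \cite{ZL78}.

Next, let $\calR$ be the closure of the set of real triples $(R,R',E)$ for which
\begin{align}
R&\le I(A;Y),\label{r1}\\
R-E&\le I(A;Y)-I(A;Z|T),\label{r2}\\
R'-E&\le I(A;Y|T)-I(A;Z|T)\label{r3}
\end{align}
hold for some Markov chain $T\to A\to X\to(Y,Z)$ whose last link is $Q$. One may think of $R$ as the total rate, of $R'$ as the part of it that depends on the encoder's input, and of $E$ as the leakage rate. These are the inequalities of \cite[Theorem 1]{WH12}, with leakage in the role of key consumption. Let $C=\max I(X;Y)$ and $\Cs=\max[I(A;Y)-I(A;Z)]$. The latter is the secrecy capacity, and it reduces to Wyner's expression for a degraded channel \cite{CK78}. We will use four elementary properties.
\begin{itemize}
\item[(P1)] A point stays in $\calR$ if $R$ or $R'$ is decreased, if $E$ is increased, or if one positive number is subtracted from all three coordinates.
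\item[(P2)] $\calR$ is convex (append a time--sharing variable to $T$ and $A$) and contains the origin. Hence $\lambda\calR$ grows with $\lambda$.
\item[(P3)] Every point of $\calR$ satisfies $R\le C$ and $R'-E\le\Cs$.
\item[(P4)] If $R\le C$, $E\ge0$ and $R'\le E$, then $(R,R',E)\in\calR$ (take $T=A=X$).
\end{itemize}

\begin{theorem}
\label{thm1}
Consider a system with $\lambda=m/k$ that satisfies the security requirement (\ref{sec}).

\noindent(a) If the system satisfies (\ref{rel}) for a sequence $u^n$, then $(R_n,R_n',E_n)\in\lambda\calR$, where
\begin{align*}
R_n&=\rlz(u^n)-\Delta(\er)-\frac{c(u^n)}{n}\log\frac{ek\alpha^k\qd}{\er},\\
R_n'&=R_n-\frac{c(u^n)}{n}\log\qe,\\
E_n&=\es+\frac{\qe-1}{n}\log(en\alpha^k).
\end{align*}
In particular, $\lambda C\ge R_n$ and
\begin{equation}
\label{new}
\lambda\Cs\ge\rlz(u^n)-\Delta(\er)-\es-\xi_n,
\end{equation}
with
\[
\xi_n=\frac{c(u^n)}{n}\log\frac{ek\alpha^k\qe\qd}{\er}+\frac{\qe-1}{n}\log(en\alpha^k).
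\]

\noindent(b) If the system is uniformly reliable, then $(R,R,\es)\in\lambda\calR$ for $R=\log\alpha-\Delta(\er)$. In particular, whatever the numbers of states,
\begin{equation}
\label{unif}
\lambda\Cs\ge\log\alpha-\Delta(\er)-\es .
\end{equation}
\end{theorem}

\noindent{\bf Discussion.} We compare Theorem \ref{thm1} with (\ref{old}) in four respects.

\medskip\noindent
1. {\em Uniform reliability.} The last step in the proof of \cite[Theorem 1]{M21} bounds $\rlz(u^n)-\zeta_n$ from above by a normalized empirical entropy, and hence by $\log\alpha$. Thus (\ref{unif}) implies that theorem, under its own hypotheses. Theorem \ref{thm3}(b) below gives the matching direct result.

\medskip\noindent
2. {\em The redundancy.} The inequality of the arithmetic and geometric means, applied to the first two terms in the definition of $\zeta_n$ in \cite{M21}, gives
\[
\zeta_n(\qd,k)\ge(1+\log\alpha)\sqrt{\frac{8(1+\log\qd)}{\log n}} .
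\]
For large $n$, therefore, (\ref{old}) says nothing once $\qd\ge n^{1/8}$. In contrast, for fixed $\alpha$ and $\er$, and for $\qe\le n^\theta$ with a fixed $\theta<1$,
\[
\xi_n=O\left(\frac{k+\log(\qe\qd)}{\log n}\right).
\]
If the error rate is very small or zero, one may apply the theorem with $\max\{\er,1/\log n\}$ in place of $\er$. For machines of fixed size, this gives a redundancy of $O(\log\log n/\log n)$, uniformly in the error level.

\medskip\noindent
3. {\em The order $1/\log n$ is optimal.} Let the channels from $X$ to $Y$ and to $Z$ be binary symmetric, with crossover probabilities $\er$ and $\beta\in(\er,1/2)$. Send a binary source uncoded, so that $k=m=\qe=\qd=1$. The requirements hold with $\es=1-h_2(\beta)$, while $\Cs=h_2(\beta)-h_2(\er)$. Hence (\ref{new}) reads $\rlz(u^n)\le1+\xi_n$. Now let $u^n$ list all binary words of lengths $1,\ldots,L$, in order of length. Then $c(u^n)=2^{L+1}-2$ and $n=(L-1)2^{L+1}+2$, so that $\rlz(u^n)=1+(2+o(1))/\log n$. Consequently, $\xi_n$ cannot be replaced by $o(1/\log n)$.

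\medskip\noindent
4. {\em The encoder's memory must appear in part (a).} Let $Y=X$ be binary, and let the wiretapper see $X$ through an erasure channel with erasure probability $1/2$, so that $\Cs=1/2$. Take $n$ to be a power of two and $u^n$ to be a binary sequence with $\rlz(u^n)=1+o(1)$. Let $k=m=1$, and let the encoder be a counter modulo $n$ that ignores its input and emits $u_1,\ldots,u_n$ cyclically. With the decoder $v_i=y_i$, we have $\Pb(u^n)=0$ and no leakage at any length. For small $\er$ and $\es$ and large $n$, this violates (\ref{old}). The example does not contradict \cite[Theorem 1]{M21}, since the system is not uniformly reliable. It does show that the irrelevance of $\qe$ noted there does not extend to requirement (\ref{rel}).

\medskip
We now ask whether any better bound can be given in terms of the same parameters. Fix $0<\rho\le\log\alpha$ and $\te,\td\ge0$ with $\te+\td<1$. Call a real number $\lambda>0$ {\em attainable} if, for every $\delta>0$, there are $k,m$ with $m/k\le\lambda+\delta$ such that, for every large multiple $n$ of $k$, some sequence $u^n$ and some system with these chunk lengths satisfy
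\begin{equation}
\label{att}
\rlz(u^n)\ge\rho-\delta,\quad \qe\le n^{\te+\delta},\quad \qd\le n^{\td+\delta},\quad \Pb(u^n)\le\er+\delta,\quad \calL\le\es+\delta .
\end{equation}

\begin{theorem}
\label{thm2}
For every channel $Q$ and all parameters as above, $\lambda$ is attainable if and only if
\begin{equation}
\label{tight}
\Big((1-\td)\rho-\Delta(\er),\ (1-\te-\td)\rho-\Delta(\er),\ \es\Big)\in\lambda\calR .
\end{equation}
\end{theorem}

Thus the coefficients of $\log\qe$ and $\log\qd$, the term $\Delta(\er)$ and the region $\calR$ in Theorem \ref{thm1}(a) are simultaneously optimal. The machines in the direct part have very simple dynamics: the state of each is a counter.

As an example, let $Y=X$ be binary and let the wiretapper's channel erase with probability $\beta\in(0,1)$, so that $C=1$ and $\Cs=\beta$. Put $x=I(A;X|T)$. Then $I(A;Z|T)=(1-\beta)x$, and every $x\in[0,1]$ is compatible with $I(A;Y)=1$. Eliminating $x$, we find for $0\le E\le R'\le R$ that $(R,R',E)\in\lambda\calR$ if and only if $\lambda\ge\max\{R,\,R-R'+(R'-E)/\beta\}$. As $\er,\es\to0$, the least attainable $\lambda$ therefore tends to
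\[
\te\rho+\frac{(1-\te-\td)\rho}{\beta}.
\]
For $\te>0$ this exceeds both scalar bounds of Theorem \ref{thm1}(a). The full region is thus needed even for degraded channels.

\section{The Exact Limit for a Given Sequence}
\label{given}

Theorem \ref{thm2} concerns the most favorable sequences of a given complexity. We now fix an infinite sequence $\bu$, and let $n$ grow while the system stays fixed. Since a system spends the same number of channel uses on every chunk, the relevant description of $\bu$ is a fixed--rate one, as in \cite{Ziv78} and \cite{Ziv80}. Define
\[
D_{\bu}(R)=\inf\ \limsup_{t\to\infty}\frac1{tL}\sum_{i=0}^{t-1}\min_{v\in\mathcal C}\dH(u_{iL+1}^{iL+L},v),
\]
where the infimum is over all $L\ge1$ and all nonempty $\mathcal C\subseteq\calU^L$ with $|\mathcal C|\le2^{LR}$. For a real $\lambda>0$, let
\[
R^*=\max\{R:\ (R,R,\es)\in\lambda\calR\}.
\]
By (P3) and (P4), $\min\{\lambda C,\es\}\le R^*\le\min\{\lambda C,\lambda\Cs+\es\}$.

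\begin{theorem}
\label{thm3}
Let $C>0$ and $\es>0$, and consider all systems that have $m/k\le\lambda$ and satisfy (\ref{sec}).

\noindent(a) For every $\bu$, the infimum of $\limsup_{n\to\infty}\Pb(u^n)$ over these systems equals $D_{\bu}(R^*)$. It is approached by systems with $\qe=\qd=1$.

\noindent(b) If $\log\alpha-\Delta(\er)<R^*$, one of these systems is uniformly reliable. If $\log\alpha-\Delta(\er)>R^*$, none is.
\end{theorem}

Part (a) is a secure counterpart of the separation theorems in \cite{Ziv80}, \cite{M14} and \cite{M21a}. Its direct and converse halves refer to the same class of machines, and they agree at every error level. In the direct scheme of \cite{M21}, by comparison, the ratio of channel uses to source symbols varies with the data.

\section{Proofs}
\label{proofs}

Call an encoder state {\em reachable} if some input leads to it from the initial state. Such an input can be chosen to have fewer than $\qe$ chunks. Using it as a fixed prefix, we see that under (\ref{sec}), an encoder that starts at any reachable state satisfies
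\begin{equation}
\label{start}
\max_\mu I_\mu(U^{tk};Z^{tm})\le tk\es+o(t),\qquad t\to\infty .
\end{equation}
Whenever a random encoder state and a random source chunk are specified, $\tY$ and $\tZ$ denote the two channel output chunks that they produce. We write $G(\ty|s,\tu)$ for the law of $\tY$ given the state $s$ and the chunk $\tu$.

\subsection{Proof of Theorem \ref{thm1}}

We use three lemmas. In the first, a {\em hidden Markov source} with $q$ states is given by an initial state and a kernel $\pi(u,\sigma'|\sigma)$, the probability of emitting $u$ and moving from $\sigma$ to $\sigma'$.

\begin{lemma}
\label{lem:ziv}
Let $\Pi$ be a hidden Markov source with at most $q$ states, and suppose that $\sum_{\sigma'}\pi(u,\sigma'|\sigma)\le1-\epsilon$ for all $u$ and $\sigma$, where $0<\epsilon<1$. Then, for every $u^n$, with $c=c(u^n)$,
\[
-\log\Pi(u^n)\ge c\log c-c\log\frac{eq}{\epsilon}.
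\]
\end{lemma}

\pf
Let $\Pi_\sigma(w)$ be the probability that the output begins with the string $w$ when the source starts at $\sigma$. Appending a letter to $w$ multiplies $\Pi_\sigma(w)$ by at most $1-\epsilon$. Hence, for $x>0$ and $i=0,1,\ldots$, the strings with
\[
x(1-\epsilon)^{-i}\le\Pi_\sigma(w)<x(1-\epsilon)^{-i-1}
\]
form a prefix--free set. Their probabilities sum to at most one, so there are at most $(1-\epsilon)^i/x$ of them. Put $\Pi^*(w)=\max_\sigma\Pi_\sigma(w)$. Summing over $i$ and $\sigma$, we find that at most $q/(\epsilon x)$ strings, the empty one included, satisfy $\Pi^*(w)\ge x$.

Let $w_1,\ldots,w_c$ be the phrases of $u^n$, and assume $\Pi(u^n)>0$. The conditional probability of $w_j$ given the earlier phrases is an average of the numbers $\Pi_\sigma(w_j)$, so $\Pi(u^n)\le\prod_j\Pi^*(w_j)$. Replace $w_c$ by the empty string. This does not decrease the product, and it makes the $c$ strings distinct. By the count above, the $j$-th largest factor is at most $q/(\epsilon j)$. Thus $\Pi(u^n)\le(q/\epsilon)^c/c!\le[eq/(\epsilon c)]^c$.
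\epf

The second lemma converts the asymptotic requirement (\ref{sec}) into a statement on a single chunk. Call a random pair $(S,\tU)$ {\em balanced} if $S$ takes only reachable values and $h(\tU,S)$ has the same law as $S$.

\begin{lemma}
\label{lem:leak}
Under (\ref{sec}), every balanced pair satisfies $I(\tU;\tZ|S)\le k\es$.
\end{lemma}

\pf
Let $\phi(s)=I(\tU;\tZ|S=s)$. Start the encoder at a state $s$ in the support of $S$, and draw each chunk $\tU_i$ from $P_{\tU|S}(\cdot|S_i)$, where $S_i$ is the current state. Then $\{S_i\}$ is a Markov chain on the support of $S$, and $P_S$ is a stationary law for it. The earlier chunks determine $S_i$, and the law of $(\tU_i,\tZ_i)$ depends on them only through $S_i$. Hence, by (\ref{start}) and the chain rule,
\[
tk\es+o(t)\ge I(U^{tk};Z^{tm})\ge\sum_{i=0}^{t-1}I(\tU_i;\tZ_i|\tU_0,\ldots,\tU_{i-1})=\sum_{i=0}^{t-1}\bE\{\phi(S_i)|S_0=s\}.
\]
Average over $s$ with the weights $P_S(s)$. By stationarity, the right side becomes $tI(\tU;\tZ|S)$. Divide by $t$ and let $t\to\infty$.
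\epf

The third lemma is the single--letterization argument of \cite{CK78}.

\begin{lemma}
\label{lem:single}
For every $m$ and every Markov chain $(S,U)\to X^m\to(Y^m,Z^m)$ whose last link consists of $m$ uses of $Q$,
\[
\big(I(S,U;Y^m),\ I(U;Y^m|S),\ I(U;Z^m|S)\big)\in m\calR .
\]
\end{lemma}

\pf
Denote the triple by $m(R,R',E)$. Let $T_j=(S,Y^{j-1},Z_{j+1}^m)$, and let $J$ be uniform on $\{1,\ldots,m\}$ and independent of all else. Put $T=(J,T_J)$, $A=(T,U)$ and $(X,Y,Z)=(X_J,Y_J,Z_J)$. As the channel is memoryless, $T\to A\to X\to(Y,Z)$ is a Markov chain with last link $Q$. The chain rule gives
\[
mR\le\sum_jI(T_j,U;Y_j)\le mI(A;Y),\qquad m(R-R')=I(S;Y^m)\le\sum_jI(T_j;Y_j)\le mI(T;Y).
\]
The first of these is (\ref{r1}). By telescoping,
\begin{align*}
m(R'-E)&=\sum_j\big[I(U;Y^j,Z_{j+1}^m|S)-I(U;Y^{j-1},Z_j^m|S)\big]\\
&=\sum_j\big[I(U;Y_j|T_j)-I(U;Z_j|T_j)\big]=m\big[I(A;Y|T)-I(A;Z|T)\big],
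\end{align*}
which gives (\ref{r3}). Adding $R-R'\le I(T;Y)$ gives (\ref{r2}).
\epf

We turn to part (a). Let $t=n/k$, and let $s_0,\ldots,s_t$ be the states that the encoder visits on the input $u^n$. Let $J$ be uniform on $\{0,\ldots,t-1\}$, and put $(\hS,\hU)=(s_J,\tu_J)$. By Lemma \ref{lem:single} and (P1), it suffices to prove that
\begin{equation}
\label{goal}
I(\hS,\hU;\tY)\ge kR_n,\qquad I(\hU;\tY|\hS)\ge kR_n',\qquad I(\hU;\tZ|\hS)\le kE_n .
\end{equation}
The two scalar bounds then follow from (P3).

\medskip\noindent{\em Reliability.}
Let $W(u|v)$ equal $1-\er$ if $u=v$, and $\er/(\alpha-1)$ otherwise. Since $\er<1-1/\alpha$, no entry of $W$ exceeds $1-\er$. For each encoder state $s$, let $K(\cdot|s)$ be a distribution on the decoder's input chunks, to be chosen below. Define an auxiliary source $\Pi$, which starts from the two initial states of the system. When the states are $(\se,\sd)$, it
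\begin{enumerate}
\item draws $\ty$ from $K(\cdot|\se)$ and computes $\tv=f(\ty,\sd)$;
\item passes the symbols of $\tv$ independently through $W$ and emits the result, $\tu$;
\item moves to the states $(h(\tu,\se),g(\ty,\sd))$.
\end{enumerate}

Viewed symbol by symbol, this is a hidden Markov source. Between chunks, its state is $(\se,\sd)$. After $j$ symbols of a chunk, $1\le j<k$, its state consists of $j$, $\se$, $g(\ty,\sd)$, the $j$ symbols already emitted, and the last $k-j$ symbols of $\tv$. There are thus at most $k\alpha^k\qe\qd$ states. If $K(\cdot|s)$ does not depend on $s$, then $\se$ can be dropped, and $k\alpha^k\qd$ states suffice. In either case, every emission probability is an average of entries of $W$, so Lemma \ref{lem:ziv} applies with $\epsilon=\er$.

Whenever $\Pi$ emits $u^n$, its first state component runs through $s_0,\ldots,s_t$. Therefore,
\[
\Pi(u^n)=\sum_{\ty_0,\ldots,\ty_{t-1}}\ \prod_{i=0}^{t-1}K(\ty_i|s_i)\prod_{j=1}^nW(u_j|v_j),
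\]
where $v^n$ is the decoder's response to $\ty_0,\ldots,\ty_{t-1}$. In the actual system, these chunks have the law $\prod_iG(\ty_i|s_i,\tu_i)$. Taking expectations under that law,
\begin{align}
-\log\Pi(u^n)&\le-\log\bE\bigg\{\prod_i\frac{K(\tY_i|s_i)}{G(\tY_i|s_i,\tu_i)}\prod_jW(u_j|V_j)\bigg\}\nonumber\\
&\stackrel{\rm(a)}{\le}\sum_iD\big(G(\cdot|s_i,\tu_i)\|K(\cdot|s_i)\big)+n\Big[(1-\Pb(u^n))\log\frac1{1-\er}+\Pb(u^n)\log\frac{\alpha-1}{\er}\Big]\nonumber\\
&\stackrel{\rm(b)}{\le}\sum_iD\big(G(\cdot|s_i,\tu_i)\|K(\cdot|s_i)\big)+n\Delta(\er).\label{sim}
\end{align}
Here (a) is Jensen's inequality, and (b) holds because the bracket increases with $\Pb(u^n)$, which is at most $\er$.

First choose $K(\cdot|s)=P_{\tY}$ for all $s$. The sum in (\ref{sim}) is then $tI(\hS,\hU;\tY)$, and Lemma \ref{lem:ziv}, with $q=k\alpha^k\qd$, gives the first inequality in (\ref{goal}). Next choose $K(\cdot|s)=P_{\tY|\hS=s}$, with an arbitrary choice outside the support of $\hS$. The sum is then $tI(\hU;\tY|\hS)$, and Lemma \ref{lem:ziv}, with $q=k\alpha^k\qe\qd$, gives the second.

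\medskip\noindent{\em Security.}
Delete closed subwalks from the walk $s_0,\ldots,s_t$ until no state is repeated. At most $\qe-1$ steps survive, and the deleted steps enter every state as often as they leave it. Let $F=1$ if step $J$ survives, and $F=0$ otherwise. Then $\tau=\Pr\{F=1\}\le(\qe-1)/t$, and given $F=0$ (if this event is possible), the pair $(\hS,\hU)$ is balanced. Hence
\begin{align*}
I(\hU;\tZ|\hS)&\le H(F)+I(\hU;\tZ|\hS,F)\\
&\stackrel{\rm(a)}{\le}h_2(\tau)+k\es+\tau k\log\alpha\\
&\stackrel{\rm(b)}{\le}k\es+\frac{\qe-1}{t}\log(et\alpha^k)\le kE_n .
\end{align*}
Step (a) uses Lemma \ref{lem:leak}. Step (b) uses $h_2(\tau)\le\tau\log(e/\tau)$ and the fact that $\tau$ is either zero or at least $1/t$. This proves (\ref{goal}), and with it part (a).

\medskip
For part (b), consider the Markov chain on the reachable states that is driven by independent uniform chunks. Let $S$ have a stationary law of this chain, and let $\tU$ be uniform and independent of $S$. This pair is balanced, so $I(\tU;\tZ|S)\le k\es$. Fix any decoder state $\sd$. By uniform reliability, $\bE\,\dH(\tU,f(\tY,\sd))\le k\er$. Fano's inequality, applied to each symbol, and the concavity of $\Delta$ give $H(\tU|\tY)\le k\Delta(\er)$. Therefore,
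\[
I(S,\tU;\tY)\ge I(\tU;\tY|S)\ge k[\log\alpha-\Delta(\er)].
\]
Lemma \ref{lem:single}, (P1) and (P3) complete the proof of Theorem \ref{thm1}.

\subsection{Proof of Theorem \ref{thm2}}

Suppose that $\lambda$ is attainable, and fix a small $\delta>0$. From $\rlz(u^n)\ge\rho-\delta$ and $c(u^n)\le n$, we get $\log c(u^n)=(1-o(1))\log n$. Since $c(u^n)/n=\rlz(u^n)/\log c(u^n)$, the quantities of Theorem \ref{thm1}(a), at the levels $\er+\delta$ and $\es+\delta$, satisfy
\begin{align*}
R_n&\ge(1-\td-\delta)(\rho-\delta)-\Delta(\er+\delta)-o(1),\\
R_n'&\ge(1-\te-\td-2\delta)(\rho-\delta)-\Delta(\er+\delta)-o(1),
\end{align*}
and $E_n=\es+\delta+o(1)$. By (P2), $(R_n,R_n',E_n)\in(\lambda+\delta)\calR$. Let $n\to\infty$ and then $\delta\to0$. By (P1) and the closedness of $\calR$, we obtain (\ref{tight}).

The direct part needs a channel code that protects one message even when a second message is known to the wiretapper. We use superposition coding, as in \cite{CK78}, and a standard resolvability estimate (see, e.g., \cite{HK13}).

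\begin{lemma}
\label{lem:code}
Let $(R,R',E)\in\calR$, with $0\le R'\le R$ and $E\ge0$, and let $\delta>0$. For every large $m$, there is a stochastic block code of length $m$, for message pairs $(b,p)\in\mathcal B\times\mathcal P$, such that:
\begin{enumerate}
\item $|\mathcal B|\ge2^{m(R'-\delta)}$ and $|\mathcal P|\ge2^{m(R-R'-\delta)}$;
\item every pair is decoded from $Y^m$ with error probability at most $\delta$;
\item there are distributions $\Omega_p$ with $D(P_{Z^m|b,p}\|\Omega_p)\le m(E+\delta)$ for all $(b,p)$.
\end{enumerate}
\end{lemma}

\pf
Let $\eta=\delta/5$, and choose $(T,A,X)$ for which (\ref{r1})--(\ref{r3}) hold up to an additive $\eta$. Write $I_Z=I(A;Z|T)$ and
\[
r_1=R-R',\quad r_2=\min\{R',[E-I_Z]_+\},\quad r_3=R'-r_2,\quad r_4=[I_Z-E]_+ .
\]
Checking the cases $E\le I_Z$ and $E>I_Z$ separately, we have $r_4\le I_Z$ and
\begin{equation}
\label{split}
r_3+r_4\le I(A;Y|T)+\eta,\qquad \sum_{i=1}^4r_i\le I(A;Y)+\eta,\qquad r_2+I_Z-r_4\le E .
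\end{equation}
Let the indices $p,b',b'',j$ take $M_1,M_2,M_3,M_4$ values, respectively, where $M_i=\lceil2^{m(r_i-2\eta)}\rceil$, and let $b=(b',b'')$. Draw independent cloud centers $T^m(p,b')$ from $P_T^m$. Around each, draw independent words $A^m(p,b',b'',j)$ from $P_{A|T}^m$. To send $(b,p)$, pick $j$ uniformly and pass the selected word through $P_{X|A}^m$.

By (\ref{split}), the number of wrong words in the correct cloud is either zero or at most $4\cdot2^{m(I(A;Y|T)-\eta)}$. The total number of wrong words is either zero or at most $16\cdot2^{m(I(A;Y)-\eta)}$, and $I(A;Y)=I(T,A;Y)$. Hence, by the packing lemma \cite[Lemma 3.1]{EK11}, the ensemble error probability of joint typicality decoding tends to zero. It is the same for all pairs.

Let $(T_i,A_i,Z_i)$ be independent copies of $(T,A,Z)$, and put
\[
\imath=\sum_{i=1}^m\log\frac{P_{Z|A}(Z_i|A_i)}{P_{Z|T}(Z_i|T_i)},
\]
which has mean $mI_Z$ and variance $O(m)$. Jensen's inequality, applied to the $M_4-1$ words that were not selected, gives
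\begin{align*}
\bE\,D\big(P_{Z^m|b,p}\,\|\,P_{Z|T}^m(\cdot|T^m(p,b'))\big)&\le\bE\log\Big(1+\frac{2^{\imath}}{M_4}\Big)\le1+\bE[\imath-\log M_4]_+\\
&\le m(I_Z-r_4+2\eta)+O(\sqrt m).
\end{align*}
Let $\Omega_p$ be the average of $P_{Z|T}^m(\cdot|T^m(p,b'))$ over $b'$. Using $\Omega_p$ as the second argument adds at most $\log M_2\le mr_2+1$ to the divergence. By (\ref{split}), $\bE\,D(P_{Z^m|b,p}\|\Omega_p)\le m(E+3\eta)$ for large $m$.

Call a pair good if its error probability is at most $\delta$ and its divergence is at most $m(E+4\eta)$. Let $\gamma=\eta/[3(E+4\eta)]$. By Markov's inequality, a pair is good with probability at least $3\gamma-o(1)\ge2\gamma$. Fix a codebook in which a fraction at least $2\gamma$ of the pairs are good. Then, for a fraction at least $\gamma$ of the values of $p$, a fraction at least $\gamma$ of the values of $b$ are good. Keep these values of $p$. For each of them, keep $\lceil\gamma M_2M_3\rceil$ good values of $b$, and relabel them by a common set $\mathcal B$. The sizes are as claimed for large $m$.
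\epf

Suppose that this code is used repeatedly, with $b_i$ a function of $\tu_i$, and with a sequence $p_0,p_1,\ldots$ that does not depend on the input. Then, for every $t$ and $\mu$,
\begin{equation}
\label{multi}
I_\mu(U^{tk};Z^{tm})\le\max_{u^{tk}}D\Big(P_{Z^{tm}|u^{tk}}\,\Big\|\,\prod_{i=0}^{t-1}\Omega_{p_i}\Big)\le tm(E+\delta).
\end{equation}

Now assume (\ref{tight}), and let $R$ and $R'$ be the positive parts of its first two coordinates. Then $(R,R',\es)\in\lambda\calR$. Indeed, this is (\ref{tight}) itself if $R'>0$, and it follows from (P3) and (P4) if $R'=0$. Split $\rho$ into the four non--negative parts
\[
\rho_1=R',\qquad \rho_2=(1-\td)\rho-R\le\Delta(\er),\qquad \rho_3=R-R'\le\te\rho,\qquad \rho_4=\td\rho .
\]
The first part will be sent under the leakage constraint, and the second will be lost as distortion. The third will be stored in the encoder, and the fourth in the decoder.

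Fix $0<\eta<\rho/5$ and a large $k$, and let $m=\lceil\lambda k\rceil$. Let $a_1,a_2,a_3,a_4$ be the largest powers of $2,2,3,5$, respectively, with $a_i\le2^{k[\rho_i-\eta]_+}$. For large $k$, their product $a$ satisfies
\begin{equation}
\label{size}
k(\rho-5\eta)\le\log a\le k(\rho-\eta).
\end{equation}
Let the indices $b,\nu,p,r$ take $a_1,a_2,a_3,a_4$ values, respectively.

\medskip\noindent{\em The chunks.}
We construct words $v(b,p,r)\in\calU^k$ and an injective map $\Phi$ into $\calU^k$ such that
\begin{equation}
\label{pack}
\dH\big(\Phi(b,\nu,p,r),v(b,p,r)\big)\le k\er .
\end{equation}
A Hamming ball of radius $k\er$ has $B=2^{k\Delta(\er)-O(\log k)}$ points. For large $k$, we have $a_2\le B/2$ and $a\le\alpha^k/2$. Treat the triples $(b,p,r)$ one at a time. At each stage, at most half of $\calU^k$ has been used, so a ball with a uniformly random center contains, on average, at least $B/2$ unused points. Let $v(b,p,r)$ be the center of a ball with at least that many, and take $a_2$ of them as the values of $\Phi(b,\cdot,p,r)$.

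\medskip\noindent{\em The sequence.}
Let $L$ be the least integer with $a^L\ge n/k$, so that $L=(1+o(1))\log n/\log a$. Over any alphabet of size $d$, there is a de Bruijn sequence of order $L$ \cite{AB51}: it has period $d^L$, and any $L$ consecutive terms determine their position modulo $d^L$. Let $\{(b_i,\nu_i)\}$, $\{p_i\}$ and $\{r_i\}$ be such sequences, with periods $(a_1a_2)^L$, $a_3^L$ and $a_4^L$. Define $u^n$ by
\[
\tu_i=\Phi(b_i,\nu_i,p_i,r_i),\qquad 0\le i<n/k .
\]
The three periods are pairwise coprime and $\Phi$ is injective. Hence any $L$ consecutive chunks determine their position modulo $a^L$, and therefore their position in $u^n$.

An occurrence of a string of length $(L+1)k$ covers $L$ complete chunks, at an offset that depends only on its starting point modulo $k$. Such a string thus occurs at most $k$ times in $u^n$. Every nonempty prefix of an LZ phrase is itself a phrase. A phrase of length at least $(L+2)k$ would therefore give $k+1$ phrases that begin with the same $(L+1)k$ symbols, which is impossible. It follows that $c(u^n)\ge n/[(L+2)k]$, and by (\ref{size}),
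\[
\rlz(u^n)\ge\frac{\log a}{k}-o(1)\ge\rho-5\eta-o(1).
\]

\medskip\noindent{\em The machines.}
Apply Lemma \ref{lem:code} to $(R,R',\es)/\lambda$, with tolerance $\eta/(\lambda+1)$. Since $\lambda k\le m\le(\lambda+1)k$, the code has $|\mathcal B|\ge a_1$ and $|\mathcal P|\ge a_3$.

The state of the encoder is $i$ modulo $a_3^L$, which determines $p_i$. From its input chunk, the encoder extracts the index $b$ by inverting $\Phi$; it uses a default value if the chunk is outside the range of $\Phi$. It then sends $(b,p_i)$. The state of the decoder is $i$ modulo $a_4^L$, which determines $r_i$. The decoder forms an estimate $(b^\circ,p^\circ)$ of the transmitted pair and outputs $v(b^\circ,p^\circ,r_i)$.

By (\ref{pack}), $\Pb(u^n)\le\er+\eta$. Since $p_i$ does not depend on the input, (\ref{multi}) gives $\calL\le\es+2\eta$ for large $k$. Finally,
\[
\frac{\log\qe}{\log n}\to\frac{\log a_3}{\log a}\le\frac{\te\rho}{\rho-5\eta},\qquad
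\frac{\log\qd}{\log n}\to\frac{\log a_4}{\log a}\le\frac{\td\rho}{\rho-5\eta}.
\]
Given $\delta$, choose $\eta$ small and then $k$ large. Then $m/k\le\lambda+\delta$, and (\ref{att}) holds for all large multiples $n$ of $k$. Theorem \ref{thm2} is proved.

\subsection{Proof of Theorem \ref{thm3}}

The assumptions give $R^*>0$. The function $D_{\bu}$ is non--increasing, and for $0<R_1<R_2$,
\[
D_{\bu}(R_1)\le D_{\bu}(R_2)+1-R_1/R_2 .
\]
To see this, take a code of rate at most $R_2$, apply it to the first $\lfloor jR_1/R_2\rfloor$ blocks in each group of $j$ blocks, reproduce the others by a fixed word, and let $j\to\infty$. Thus $D_{\bu}$ is continuous at $R^*$.

\medskip\noindent{\em Direct parts.}
Let $0<R<R^*$, $\delta>0$, and $0<\eta<\min\{\es,R^*-R\}$. By (P1), $(R^*-\eta,R^*-\eta,\es-\eta)/\lambda\in\calR$. Apply Lemma \ref{lem:code} to this point, with $m=\lfloor\lambda k\rfloor$ and a small enough tolerance, and use a single value of $p$. For all large $k$, we obtain a code for at least $2^{kR}$ messages, with maximal error probability at most $\delta$. By (\ref{multi}), its repeated use satisfies (\ref{sec}).

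For part (a), take any $\mathcal C\subseteq\calU^L$ with $|\mathcal C|\le2^{LR}$, and let $k$ be a large multiple of $L$. Replace each $L$-block of a chunk by a nearest word of $\mathcal C$, and send the result with this code. The system has $\qe=\qd=1$, and its limiting error rate exceeds the distortion of $\mathcal C$ by at most $\delta$. Take the infimum over $\mathcal C$, and let $\delta\to0$ and $R\uparrow R^*$.

For part (b), choose $0<\epsilon<\er$ and $R$ with $\log\alpha-\Delta(\epsilon)<R<R^*$. For large $k$, a random choice of centers shows that $\calU^k$ can be covered by at most $2^{kR}$ Hamming balls of radius $k\epsilon$. Send the center of a ball that contains the chunk, with $\delta=\er-\epsilon$.

\medskip\noindent{\em Converse parts.}
The converse in (b) is Theorem \ref{thm1}(b). For (a), fix a system and $\delta>0$. By (\ref{start}), we may choose $L=\ell k$ so large that $\log(\qe\qd)\le L\delta$ and that $I_\mu(U^L;Z^{\ell m})\le L(\es+\delta)$ for every $\mu$ and every reachable starting state. Lemma \ref{lem:single} with constant $S$, together with (P1) and (P2), then gives
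\begin{equation}
\label{pipe}
I_\mu(U^L;Y^{\ell m})\le L(R^*+\delta)
\end{equation}
for every $\mu$ and every reachable starting state.

For $w\in\calU^L$, let $d^*(w)$ be the least value of $\bE\,\dH(w,V^L)$ over all pairs consisting of a reachable encoder state and a decoder state. Let $\psi(w)$ be a minimizing pair. Consider the test channel that runs the system on $w$ from the states $\psi(w)$. For any input law $\mu$, its expected distortion is $\sum_w\mu(w)d^*(w)$, and by (\ref{pipe}) and data processing,
\[
I(U^L;V^L)\le H(\psi(U^L))+I(U^L;V^L|\psi(U^L))\le L(R^*+2\delta).
\]

The type covering lemma \cite[Lemma 9.1]{CK11} states that, for all large $j$, the sequences of length $j$ and of any type $\mu$ can be covered within any per--letter distortion $D$ by at most $2^{j(R(\mu,D)+\delta)}$ words, where $R(\mu,D)$ is the rate--distortion function. Apply it over the alphabet $\calU^L$, with $D=\sum_w\mu(w)d^*(w)$. The test channel shows that $R(\mu,D)\le L(R^*+2\delta)$. The number of types is polynomial in $j$. For large $j$, the union of the covers is therefore a set $\mathcal C\subseteq\calU^{jL}$ with $|\mathcal C|\le2^{jL(R^*+4\delta)}$ and
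\[
\min_{v\in\mathcal C}\dH(w_1\cdots w_j,v)\le\sum_{i=1}^jd^*(w_i)\qquad\mbox{for all }w_1,\ldots,w_j\in\calU^L .
\]
When the system runs on $\bu$, the states at the beginning of an $L$-block are independent of the randomness within that block. Its expected distortion on a block $w$ is thus at least $d^*(w)$. Consequently,
\[
\limsup_{n\to\infty}\Pb(u^n)\ge D_{\bu}(R^*+4\delta),
\]
and letting $\delta\to0$ finishes the proof of Theorem \ref{thm3}.

\begin{thebibliography}{99}

\bibitem{AB51} T.~van Aardenne-Ehrenfest and N.~G.~de Bruijn, ``Circuits and trees in oriented linear graphs,'' {\em Simon Stevin}, vol.~28, pp.~203--217, 1951.

\bibitem{BTV12} M.~Bellare, S.~Tessaro, and A.~Vardy, ``Semantic security for the wiretap channel,'' {\em Proc.\ CRYPTO}, 2012.

\bibitem{CK78} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, no.~3, pp.~339--348, 1978.

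\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{EK11} A.~El Gamal and Y.-H.~Kim, {\em Network Information Theory}, Cambridge University Press, 2011.

\bibitem{HK13} J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' {\em Proc.\ Canadian Workshop on Information Theory}, 2013.

\bibitem{KY99} J.~C.~Kieffer and E.-H.~Yang, ``A simple technique for bounding the pointwise redundancy of the 1978 Lempel--Ziv algorithm,'' {\em Proc.\ Data Compression Conference}, 1999.

\bibitem{M13} N.~Merhav, ``Perfectly secure encryption of individual sequences,'' arXiv:1112.2262, 2011.

\bibitem{M14} N.~Merhav, ``On the data processing theorem in the semi-deterministic setting,'' arXiv:1304.0183, 2013.

\bibitem{M21a} N.~Merhav, ``Finite-state source-channel coding for individual sequences with source side information at the decoder,'' arXiv:2107.08778, 2021.

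\bibitem{M21} N.~Merhav, ``Encoding individual source sequences for the wiretap channel,'' arXiv:2112.08099, 2021.

\bibitem{M24} N.~Merhav, ``Refinements and extensions of Ziv's model of perfect secrecy for individual sequences,'' arXiv:2405.05752, 2024.

\bibitem{M25} N.~Merhav, ``Universal encryption of individual sequences under maximal leakage,'' arXiv:2504.21321, 2025.

\bibitem{M26a} N.~Merhav, ``Generalized forms of the Kraft inequality for finite-state encoders,'' arXiv:2601.16594, 2026.

\bibitem{M26b} N.~Merhav, ``Fano's inequality and channel capacity in the individual-sequence regime,'' arXiv:2611.06182, 2026.

\bibitem{MZ06} N.~Merhav and J.~Ziv, ``On the Wyner--Ziv problem for individual sequences,'' arXiv:cs/0505010, 2005.

\bibitem{PWZ92} E.~Plotnik, M.~J.~Weinberger, and J.~Ziv, ``Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel--Ziv algorithm,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~38, no.~1, pp.~66--72, 1992.

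\bibitem{Savari97} S.~A.~Savari, ``Redundancy of the Lempel--Ziv incremental parsing rule,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~43, no.~1, pp.~9--21, 1997.

\bibitem{WH12} M.~M.~Wilde and M.-H.~Hsieh, ``Public and private resource trade-offs for a quantum channel,'' arXiv:1005.3818, 2010.

\bibitem{Wyner75} A.~D.~Wyner, ``The wire-tap channel,'' {\em Bell System Technical Journal}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{Ziv78} J.~Ziv, ``Coding theorems for individual sequences,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, no.~4, pp.~405--412, 1978.

\bibitem{Ziv80} J.~Ziv, ``Distortion-rate theory for individual sequences,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~26, no.~2, pp.~137--143, 1980.

\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate coding,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, no.~5, pp.~530--536, 1978.

\end{thebibliography}
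\end{document}
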